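\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\auc}{AUC}
\DeclareMathOperator{\sgn}{sign}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Family{\mathcal{F}}
\newcommand\Ind{\mathcal{F}_{\mathrm{ind}}}
\newcommand\Laws{\mathcal{P}}

\title{\bf A proper version of the AUC for sequential forecasts of
  independent outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  When forecasts are issued one at a time, a forecaster with no information
  can reach an empirical AUC of 1 by reacting to past outcomes. We show that
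  this defect can be removed exactly when the outcomes are independent, or
  independent given their covariates. We construct a scoring function for $n$
  probability forecasts under which the true probabilities strictly beat every
  other adaptive strategy in expectation. For truthful forecasts with an event
  rate bounded away from 0 and 1, its mean absolute distance from the
  empirical AUC is $O(n^{-1/2}\log^2 n)$, and we prove that this is optimal up
  to the logarithmic factor. More generally, a continuous measure of
  performance can be approximated in this way if and only if it is monotone in
  the convex order. Under arbitrary dependence, the gain from misreporting
  under our AUC score is $O(n^{-1/2}\log^2 n)$, and no score that approximates
  the AUC can reduce it to zero.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The area under the ROC curve (AUC) is the usual summary of how well a set of
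forecasts separates the events that occur from those that do not. It is often
computed for forecasts that were issued sequentially, each after the previous
outcomes were known. This is the prequential setting of \citet{dawid1984}, and
it includes the evaluation of classifiers on data streams
\citep{brzezinski2017}.

\citet{byrne2016} studied whether the empirical AUC is \emph{proper}, meaning
that honest forecasts maximise its expectation. He proved that it is proper
for independent outcomes that are all forecast at once. He also observed that
it fails completely for sequential forecasts. A forecaster who ranks each new
case above all past negatives and below all past positives ends with perfect
separation, even on coin tosses. An average of one-step scores, such as the
Brier score, has no such weakness, but it measures something else: for a
calibrated forecaster it is linear in the distribution of the forecasts, and
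the AUC is not. This leaves open whether the quantity that the AUC measures
can be rewarded properly at all when forecasts are sequential.

We show that for independent outcomes it can. The main result
(section~\ref{sec:proper-auc}) is a scoring function that is strictly proper
against all adaptive strategies, at every sample size $n$. On truthful
forecasts whose mean is bounded away from 0 and 1, it agrees with the
empirical AUC up to $O(n^{-1/2}\log^2n)$. It uses the numerical values of the
forecasts, which is unavoidable (section~\ref{sec:sequential}). The same
construction works for every continuous performance measure that does not
decrease when the forecaster gains information, and no other continuous
measure can be approximated by proper scores. In section~\ref{sec:limits} we
prove that exact propriety forces a bias of order $n^{-1/2}$, so the rate is
optimal up to the logarithm, and that independence cannot be dropped.

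The closest work concerns measures of calibration.
\citet{haghtalab2024} gave an approximately truthful measure for sequential
forecasts, and \citet{hartline2025} an exactly truthful one for batch
forecasts. \citet{gokul2026} then proved that no complete and sound
calibration measure is exactly truthful in the sequential setting, even for
independent outcomes. Our definition of propriety is theirs, so discrimination
and calibration behave in opposite ways. \citet{lu2025} showed that truthful
batch measures respect the order of \citet{blackwell1953}; this is the easy
half of our characterisation.

The construction (section~\ref{sec:signal}) extends a classical device. If a
proper score is used as the probability of winning a lottery, then honesty is
optimal for every attitude to risk \citep{savage1971,hossain2013}. Running a
lottery in each round underlies the forecasting competitions of
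\citet{witkowski2023} and the rounding reductions of \citet{zhang2025}. The AUC,
however, depends on a whole curve of proper scores. Sharing $n$ lotteries among
$m$ points of that curve gives an error of about $1/m+\sqrt{m/n}$, which is at
best of order $n^{-1/3}$. We instead encode the entire curve in one random
vector per round, whose distribution is both affine and stochastically
increasing in the curve.

\section{Scoring of sequential forecasts}
\label{sec:scoring}

\subsection{Sequential propriety}
\label{sec:sequential}

Throughout, $n\ge2$. In round $t=1,\ldots,n$ the forecaster reports
$x_t\in[0,1]$ and then observes $Y_t\in\{0,1\}$. A \emph{scoring function} is
a bounded Borel function $s:\{0,1\}^n\times[0,1]^n\to\R$, and larger scores
are better. A \emph{strategy} $f$ is a sequence of maps
$f_t:\{0,1\}^{t-1}\to[0,1]$, and $f(y)$ denotes the vector of reports
$f_t(y_{<t})$. If $Y$ has distribution $P$, the \emph{truthful} strategy is
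$p_t(y_{<t})=P[Y_t=1\mid Y_{<t}=y_{<t}]$.

\begin{definition}
  A scoring function $s$ is \emph{sequentially proper} for a family $\Family$
  of distributions if, for every $P\in\Family$ and every strategy $f$,
  \begin{equation*}
    \E_P[s(Y,f(Y))]\le\E_P[s(Y,p(Y))].
  \end{equation*}
  It is \emph{strictly} so if equality implies $f(Y)=p(Y)$ almost surely.
\end{definition}

Let $\Ind$ be the family of distributions under which the $Y_t$ are
independent. For these the truthful strategy is a fixed vector $p\in[0,1]^n$,
and we write $\E_p$ for the expectation. This family also covers models in
which the outcomes are independent given covariates $X_1,\ldots,X_n$, and in
particular i.i.d.\ pairs $(X_t,Y_t)$. Indeed, once we condition on all the
covariates and on the forecaster's random seed, any online learning algorithm
is a strategy in the above sense.

For a distribution $\mu$ on $[0,1]$, we call round $t$ a \emph{$\mu$-round}
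if, independently of the other rounds, $p_t$ is drawn from $\mu$, the report
is $p_t$, and $Y_t$ is Bernoulli with mean $p_t$. Our necessary conditions all
start from the representation of \citet{savage1971}, applied to one round.

\begin{lemma}
  \label{lem:round}
  Let $s$ be sequentially proper for $\Ind$. Fix $t$, outcomes $y_{<t}$ and
  reports $x_{<t}\in(0,1)^{t-1}$, and let each round $u>t$ be a $\mu_u$-round.
  Let $S(y,x)$ be the expected score when round $t$ has outcome $y$ and report
  $x$. Then
  \begin{equation*}
    S(y,x)=\varphi(x)+(y-x)\varphi'(x),
  \end{equation*}
  where $\varphi$ is convex and Lipschitz, and $\varphi'(x)$ is a subgradient
  at $x$. In particular, if round $t$ is a $\mu$-round then the expected score
  is $\int\varphi\,d\mu$.
\end{lemma}
\begin{proof}
  Take $p=(x_{<t},a,p_{>t})$, and consider the strategy that reports $x$ after
  the history $y_{<t}$ and is otherwise truthful. This history has positive
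  probability. Applying propriety, and averaging over $p_{>t}$, gives
  \begin{equation*}
    aS(1,x)+(1-a)S(0,x)\le aS(1,a)+(1-a)S(0,a)=:\varphi(a).
  \end{equation*}
  Hence $\varphi$ is a maximum of affine functions with bounded slopes. The
  one indexed by $x$ touches $\varphi$ at $x$, and has slope
  $\varphi'(x):=S(1,x)-S(0,x)$.
\end{proof}

Byrne's example concerns rank-sum functions. The difficulty in fact applies to
every function of the ranks.

\begin{proposition}
  \label{prop:ranks}
  If $s$ is sequentially proper for $\Ind$, and depends on $x$ only through
  the preorder that $x$ induces, then $s$ does not depend on $x$.
\end{proposition}
\begin{proof}
  It suffices to consider reports in $(0,1)$. Suppose that $s$ does not depend
  on $x_{>t}$, which is vacuous for $t=n$. Apply Lemma~\ref{lem:round} with
  $\mu_u$ the point mass at $y_u$, so that $S$ is $s$ itself, as a function of
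  round $t$. Let $c$ be one of the earlier reports, and consider the three
  affine functions $a\mapsto aS(1,x)+(1-a)S(0,x)$ for $x$ just below, equal
  to, and just above $c$. By continuity of $\varphi$, they agree at $a=c$.
  They are unchanged if all earlier reports equal to $c$ are moved together by
  a small amount, so they agree on an interval and are identical. Thus $s$
  does not depend on $x_t$, and the result follows by backward induction.
\end{proof}

\subsection{Performance measures}
\label{sec:measures}

Let $\Laws$ be the set of distributions on $[0,1]$, which is compact in the
weak topology, and let $\mu_p\in\Laws$ be the empirical distribution of
$p_1,\ldots,p_n$. The joint distribution of a calibrated forecast and its
outcome is determined by the distribution of the forecast. We therefore define
a \emph{performance measure} to be a continuous function $T:\Laws\to[0,1]$.

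For $\mu\in\Laws$, write $\pi_\mu$ for its mean and
\begin{equation*}
  D_\mu(\theta)=\int|a-\theta|\,\mu(da),\qquad\theta\in[0,1].
\end{equation*}
Since $D_\mu(0)=\pi_\mu$ and $D_\mu(1)=1-\pi_\mu$, the inequality $D_\nu\le
D_\mu$ forces equal means. It is equivalent to the \emph{convex order}, that
is, to $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all continuous convex
$\varphi$ \citep[section 3.A]{shaked2007}. This order says that $\mu$ is the
more informative forecast in Blackwell's sense.

\begin{definition}
  A performance measure $T$ is \emph{monotone} if $D_\nu\le D_\mu$ implies
  $T(\nu)\le T(\mu)$. Its \emph{modulus} is
  \begin{equation*}
    \omega_T(\delta)=\sup\{T(\nu)-T(\mu): D_\nu\le D_\mu+\delta\}.
  \end{equation*}
\end{definition}

Weak convergence of $\mu$ implies pointwise convergence of $D_\mu$. By
compactness, it follows that $\omega_T(\delta)\to0$ as $\delta\to0$ for every
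monotone $T$.

\begin{example}[Area under the curve]
  \label{exm:auc}
  The theoretical AUC of a calibrated forecast with distribution $\mu$ is
  \begin{equation*}
    \frac12+\frac{\iint a(1-a')\sgn(a-a')\,\mu(da)\mu(da')}{2\pi_\mu(1-\pi_\mu)}
    =\frac12+\frac{J(\mu)}{2\pi_\mu(1-\pi_\mu)},
  \end{equation*}
  where $J(\mu)=\frac12\iint|a-a'|\,\mu(da)\mu(da')$ and $\sgn(0)=0$. To avoid
  the singularities at $\pi_\mu=0,1$, we fix $\kappa\in(0,\frac12]$ and define
  \begin{equation*}
    A(\mu)=\frac12+\frac{J(\mu)}{2V(\mu)},\qquad
    V(\mu)=\max\{\pi_\mu(1-\pi_\mu),\kappa(1-\kappa)\}.
  \end{equation*}
  This equals the theoretical AUC whenever $\kappa\le\pi_\mu\le1-\kappa$.

  Let $Q$ be the quantile function of $\mu$. For $0<r<1$, the convex function
  $D_\mu(\theta)+(1-2r)\theta$ is minimised at $\theta=Q(r)$, and so
  \begin{equation}
    \label{eq:lorenz}
    \min_{\theta\in[0,1]}\{D_\mu(\theta)+(1-2r)\theta\}=\int_r^1Q-\int_0^rQ.
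  \end{equation}
  The right-hand side integrates over $r$ to $\int_0^1(2r-1)Q(r)\,dr=J(\mu)$.
  Therefore
  \begin{equation}
    \label{eq:J}
    J(\mu)=\frac12\int_{-1}^1\min_{\theta\in[0,1]}\{D_\mu(\theta)+u\theta\}\,du.
  \end{equation}
  If $D_\nu\le D_\mu+\delta$, it follows that $J(\nu)\le J(\mu)+\delta$, and
  also that $|V(\nu)-V(\mu)|\le|\pi_\nu-\pi_\mu|\le\delta$. As $0\le J\le V$
  and $V\ge\kappa/2$, we conclude that $A$ is monotone with
  $\omega_A(\delta)\le2\delta/\kappa$.
\end{example}

\begin{example}[Precision]
  The event rate among the highest fraction $\alpha$ of the forecasts is
  $\alpha^{-1}\int_{1-\alpha}^1Q$. By \eqref{eq:lorenz} it is monotone, with
  modulus at most $\delta/\alpha$.
\end{example}

The empirical AUC of reports $x$ is
\begin{equation}
  \label{eq:empirical}
  \auc(y,x)=\frac12+\frac1{2n_0n_1}\sum_{i,j}y_i(1-y_j)\sgn(x_i-x_j),
\end{equation}
where $n_1=\sum_iy_i$ and $n_0=n-n_1$. Following \citet{byrne2016}, we set it
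to $1/2$ if $n_0n_1=0$.

\begin{lemma}
  \label{lem:empirical}
  If $p\in[0,1]^n$ has mean in $[\kappa,1-\kappa]$, then
  $\E_p|\auc(Y,p)-A(\mu_p)|\le1/(\kappa\sqrt n)$.
\end{lemma}
\begin{proof}
  Put $R=2\auc(Y,p)-1$, $\hat V=n_0n_1/n^2$ and $\hat
  J=n^{-2}\sum_{i,j}Y_i\sgn(p_i-p_j)$, and write $J,V$ for
  $J(\mu_p),V(\mu_p)$. By antisymmetry $\hat J=R\hat V$, so
  \begin{equation*}
    R-J/V=\{R(V-\hat V)+\hat J-J\}/V.
  \end{equation*}
  Now $\hat J$ has mean $J$, and both $\hat J$ and $n_1/n$ have variance at
  most $1/(4n)$. Hence $\E_p|\hat J-J|$ and $\E_p|\hat V-V|$ are each at most
  $1/(2\sqrt n)$. Finally, $|R|\le1$ and $V\ge\kappa/2$.
\end{proof}

\section{Proper scoring functions for monotone measures}
\label{sec:construction}

\subsection{A randomised signal}
\label{sec:signal}

Let $L=\lceil\frac12\log_2n\rceil$ and $m=2^L$, so that $\sqrt n\le m<2\sqrt
n$. On the grid $\theta_j=(j-1)/(m-1)$, define the vector $e(y,x)\in\R^m$ by
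\begin{equation*}
  e_j(y,x)=(y-\theta_j)\sgn(x-\theta_j),\qquad j=1,\ldots,m.
\end{equation*}
Its entries are versions of the elementary scores of \citet{schervish1989} and
\citet{ehm2016}. They satisfy
\begin{equation}
  \label{eq:elementary}
  a\,e(1,x)+(1-a)\,e(0,x)\le d(a):=(|a-\theta_j|)_{j=1}^m,
\end{equation}
with equality at $x=a$. Inequalities between vectors are coordinatewise, and
\emph{increasing} means nondecreasing in every coordinate.

The average of $e(Y_t,x_t)$ thus estimates $D_{\mu_p}$ for a truthful
forecaster, and has no larger a mean for any other. It is not enough to apply
an increasing function to this average, because a nonlinear function also
responds to its fluctuations, which the forecaster can influence. We will
replace each $e(Y_t,x_t)$ by a random vector whose entire conditional
distribution is determined by its conditional mean.

Let $H$ be the $m\times m$ Haar matrix. Its first column consists of ones. For
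each dyadic block of $\{1,\ldots,m\}$ of length $2,4,\ldots,m$, it has a
column equal to $1$ on the first half of the block, $-1$ on the second half,
and $0$ elsewhere. The columns are orthogonal, and each row has $L+1$ nonzero
entries. Put
\begin{equation*}
  b=1+\tfrac32L,\qquad\mathcal V=\{v\in\R^m:\|H^{-1}v\|_1\le b\}.
\end{equation*}
The convex set $\mathcal V$ contains every $e(y,x)$. To see this, note that
the first entry of $H^{-1}v$ is the average of $v$. The entry for a block is
half the difference between the averages of $v$ over its two halves, so in
absolute value it is at most half the total variation of $v$ on the block. The
vector $e(y,x)$ has entries in $[-1,1]$ and total variation at most $3$, so
each of the $L$ block lengths contributes at most $3/2$ to the norm.

\begin{definition}
  Let $g(\xi)=(2b)^{-m}\exp(-\|\xi\|_1/b)$ be the Laplace density on $\R^m$.
  For $v\in\mathcal V$, the \emph{signal distribution} $N_v$ is the
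  distribution of $H\xi$ when $\xi$ has density
  \begin{equation}
    \label{eq:density}
    g(\xi)\bigl\{1+b^{-1}\langle H^{-1}v,\sgn\xi\rangle\bigr\},
  \end{equation}
  where the sign is taken coordinatewise.
\end{definition}

The second term in braces is odd in $\xi$ and lies in $[-1,1]$, so
\eqref{eq:density} is a probability density. To sample from it, draw $\xi$
from $g$, keep it with probability equal to half the expression in braces, and
otherwise replace it by $-\xi$.

Laplace noise in the Haar basis comes from differential privacy
\citep{xiao2011}. Encoding a vector in a biased choice of sign is familiar from
skew-symmetric distributions \citep{azzalini1985} and from locally private
estimation \citep{duchi2018}. Simply adding Laplace noise to scores gives
approximate truthfulness \citep{frongillo2021}. In \eqref{eq:density} the
shifted density is replaced by its first-order expansion in the shift, and
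this is what gives exact truthfulness.

\begin{lemma}
  \label{lem:signal}
  The map $v\mapsto N_v$ on $\mathcal V$ has the following properties.
  \begin{enumerate}
  \item[(i)] It is affine, and $N_v$ has mean $v$.
  \item[(ii)] If $v\le v'$, then $\int\Phi\,dN_v\le\int\Phi\,dN_{v'}$ for every
    bounded increasing Borel function $\Phi:\R^m\to\R$.
  \item[(iii)] With $\sigma=b\sqrt{L+1}$, we have $\int
    e^{|z_j|/(2\sigma)}N_v(dz)\le8/3$ for every $j$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The density \eqref{eq:density} is affine in $v$. Under $g$, the mean of
  $\xi_i\sgn\xi_k$ is $b$ if $i=k$ and $0$ otherwise. Hence $\xi$ has mean
  $H^{-1}v$ under \eqref{eq:density}, which proves (i).

  For (ii), let $c=H^{-1}(v'-v)$. Since $v'-v\ge0$, the function
  \begin{equation*}
    \tau\mapsto\int\Phi\bigl(H\xi+\tau(v'-v)\bigr)g(\xi)\,d\xi
    =\int\Phi(H\xi)\,g(\xi-\tau c)\,d\xi
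  \end{equation*}
  is nondecreasing. We have $|g(\xi-\tau c)-g(\xi)|\le
  g(\xi)(e^{|\tau|\|c\|_1/b}-1)$, so we may differentiate under the integral at
  $\tau=0$. This gives
  \begin{equation*}
    0\le\int\Phi(H\xi)\,g(\xi)\,b^{-1}\langle c,\sgn\xi\rangle\,d\xi
    =\int\Phi\,dN_{v'}-\int\Phi\,dN_v.
  \end{equation*}

  For (iii), the integrand is even, so we may take $v=0$. Then $z_j$ is a sum
  of $L+1$ independent Laplace variables of scale $b$, and
  \begin{equation*}
    \int e^{|z_j|/(2\sigma)}N_0(dz)\le2\int e^{z_j/(2\sigma)}N_0(dz)
    =2\Bigl(1-\frac1{4(L+1)}\Bigr)^{-(L+1)}\le\frac83.\qedhere
  \end{equation*}
\end{proof}

\subsection{Dominance and concentration}
\label{sec:dominance}

After round $t$, the evaluator uses fresh randomness to draw a signal $Z_t$
from $N_{e(Y_t,x_t)}$. Let $\bar Z=n^{-1}\sum_tZ_t$, and let $\mathcal G_t$ be
generated by the outcomes and signals of the first $t$ rounds. For any
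distribution $P$ and any strategy, Lemma~\ref{lem:signal}(i) shows that the
conditional distribution of $Z_t$ given $\mathcal G_{t-1}$ is exactly
$N_{v_t}$, where
\begin{equation}
  \label{eq:vt}
  v_t=p_t\,e(1,x_t)+(1-p_t)\,e(0,x_t)\le d(p_t).
\end{equation}
Here $p_t=p_t(Y_{<t})$, and by \eqref{eq:elementary} equality holds for the
truthful strategy.

\begin{theorem}
  \label{thm:dominance}
  Suppose that the outcomes are independent. Then for every bounded increasing
  Borel function $\Phi:\R^m\to\R$, the truthful strategy maximises
  $\E[\Phi(\bar Z)]$ over all strategies.
\end{theorem}
\begin{proof}
  Let $Z_1,\ldots,Z_n$ be the signals of an arbitrary strategy. As the $p_t$
  are constants, we can draw $Z_t^*$ from $N_{d(p_t)}$, independently of each
  other and of everything else. Define
  \begin{equation*}
    a_t=\E\Bigl[\Phi\Bigl(\frac{Z_1+\cdots+Z_t+Z^*_{t+1}+\cdots+Z^*_n}{n}\Bigr)\Bigr].
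  \end{equation*}
  Given $\mathcal G_{t-1}$ and $Z^*_{>t}$, the vectors $Z_t$ and $Z_t^*$ have
  distributions $N_{v_t}$ and $N_{d(p_t)}$. By \eqref{eq:vt} and
  Lemma~\ref{lem:signal}(ii), $a_t\le a_{t-1}$. Hence $a_n\le a_0$. But $a_n$
  is the value of the given strategy, and $a_0$ is the value of the truthful
  one, whose signals have the same joint distribution as the $Z_t^*$.
\end{proof}

An increasing function of $\Phi$ is again increasing. The truthful value of
$\Phi(\bar Z)$ is therefore stochastically largest, and honesty is optimal
whatever the forecaster's attitude to risk.

The noise that we have introduced is small after averaging. Put
\begin{equation*}
  \eta=10\,\sigma\sqrt{\frac{\log n}{n}}=O\Bigl(\frac{\log^2n}{\sqrt n}\Bigr).
\end{equation*}
Since $\sigma\ge7/2$, the grid spacing satisfies $1/(m-1)\le2/\sqrt n\le\eta$.

\begin{lemma}
  \label{lem:concentration}
  For every distribution $P$ and every strategy, with probability at least
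  $1-4/n$,
  \begin{equation}
    \label{eq:good}
    \Bigl\|\bar Z-\frac1n\sum_{t=1}^nv_t\Bigr\|_\infty\le\eta.
  \end{equation}
\end{lemma}
\begin{proof}
  Fix $j$, and let $W_t=(Z_{t,j}-v_{t,j})/(2\sigma)$. These are martingale
  differences. As $|v_{t,j}|\le1$, Lemma~\ref{lem:signal}(iii) gives
  $\E[e^{|W_t|}\mid\mathcal G_{t-1}]\le\frac83e^{1/7}\le4$. Expanding the
  exponential, for $|\tau|\le1$,
  \begin{equation*}
    \E[e^{\tau W_t}\mid\mathcal G_{t-1}]\le1+4\tau^2\le e^{4\tau^2}.
  \end{equation*}
  For $0<r\le8$, Markov's inequality with $\tau=\pm r/8$ then shows that
  $|\sum_tW_t|>nr$ has probability at most $2e^{-nr^2/16}$. Take
  $r=5\sqrt{(\log n)/n}$, and sum over the $m<2\sqrt n$ coordinates.
\end{proof}

\subsection{A proper version of the AUC}
\label{sec:proper-auc}

It remains to read off a performance measure from $\bar Z$ by an increasing
function. Averaging over the signals then gives a deterministic score.

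\begin{theorem}
  \label{thm:general}
  For every performance measure $T$ there is a scoring function $s$ that is
  strictly sequentially proper for $\Ind$, such that for every distribution
  $P$, independent or not, and every strategy $f$,
  \begin{align}
    \E_P\bigl|s(Y,p(Y))-T(\mu_{p(Y)})\bigr|&\le\omega_T(3\eta)+5/n,
    \label{eq:accuracy}\\
    \E_P[s(Y,f(Y))]-\E_P[s(Y,p(Y))]&\le\omega_T(3\eta)+8/n.
    \label{eq:gain}
  \end{align}
\end{theorem}
\begin{proof}
  For $z\in\R^m$, define
  \begin{equation*}
    \Phi(z)=\sup\{T(\nu):\nu\in\Laws,\ D_\nu(\theta_j)\le z_j+\eta
    \text{ for all }j\},
  \end{equation*}
  with $\Phi(z)=0$ if no $\nu$ qualifies. This function is increasing and takes
  values in $[0,1]$. It is upper semicontinuous by compactness of $\Laws$, and
  hence Borel. Set
  \begin{equation}
    \label{eq:score}
    s(y,x)=\E[\Phi(\bar Z)]-\frac1{n^2}\sum_{t=1}^n(y_t-x_t)^2,
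  \end{equation}
  where the expectation is over independent $Z_t$ drawn from $N_{e(y_t,x_t)}$.
  The first term is sequentially proper for $\Ind$ by
  Theorem~\ref{thm:dominance}. The second is strictly sequentially proper for
  all $P$, since $\E_P(Y_t-x_t)^2=\E_P(Y_t-p_t)^2+\E_P(x_t-p_t)^2$.

  Now suppose that \eqref{eq:good} holds, and write $\mu=\mu_{p(Y)}$. By
  \eqref{eq:vt}, every $\nu$ that qualifies at $z=\bar Z$ has $D_\nu\le
  D_\mu+2\eta$ on the grid. As $D_\nu-D_\mu$ is 2-Lipschitz, $D_\nu\le
  D_\mu+3\eta$ on $[0,1]$. Thus for every strategy
  \begin{equation*}
    \Phi(\bar Z)\le T(\mu)+\omega_T(3\eta).
  \end{equation*}
  For the truthful strategy $\mu$ itself qualifies, so in addition $\Phi(\bar
  Z)\ge T(\mu)$. Both bounds follow from Lemma~\ref{lem:concentration}. For
  \eqref{eq:accuracy} we also use Jensen's inequality, and the fact that the
  last term of \eqref{eq:score} is at most $1/n$ in absolute value.
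\end{proof}

Applying this to the AUC gives the main result.

\begin{theorem}
  \label{thm:auc}
  There is an absolute constant $C$ with the following property. For every
  $n\ge2$ and $\kappa\in(0,\frac12]$ there is a scoring function $s$ such that
  \begin{enumerate}
  \item[(i)] $s$ is strictly sequentially proper for $\Ind$;
  \item[(ii)] for every $p\in[0,1]^n$ with mean in $[\kappa,1-\kappa]$,
    \begin{equation*}
      \E_p|s(Y,p)-\auc(Y,p)|\le\frac{C\log^2n}{\kappa\sqrt n};
    \end{equation*}
  \item[(iii)] under every distribution of $Y$, no strategy improves on the
    truthful expected score by more than $C\log^2n/(\kappa\sqrt n)$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Use Theorem~\ref{thm:general} with $T=A$, the bound
  $\omega_A(3\eta)\le6\eta/\kappa$ from Example~\ref{exm:auc}, and
  Lemma~\ref{lem:empirical}.
\end{proof}

In particular, on fair coin tosses Byrne's strategy has a strictly smaller
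expected score than the constant forecast $1/2$, whose expected score tends to
$1/2$.

\begin{example}[An explicit formula]
  For the AUC, the supremum that defines $\Phi$ can be avoided. Write $[a]$ for
  the truncation of $a$ to $[0,1]$, and put
  \begin{gather*}
    \tilde J(z)=\frac12\int_{-1}^1\min_j(z_j+u\theta_j)\,du,\qquad
    \tilde V(z)=\max\{[1-z_1][1-z_m],\kappa(1-\kappa)\},\\
    \Phi(z)=\tfrac12+\tfrac12\bigl[\tilde J(z)/\tilde V(z)\bigr].
  \end{gather*}
  Since $\tilde J$ is increasing and $\tilde V$ is decreasing, $\Phi$ is
  increasing. In the supremum norm, $\tilde J$, $\tilde V$ and $\Phi$ have
  Lipschitz constants at most $1$, $2$ and $3/\kappa$. By \eqref{eq:J}, $\Phi$
  is within $\eta/\kappa$ of $A(\mu)$ at $z=(D_\mu(\theta_j))_j$. On the event
  \eqref{eq:good} we therefore have $\Phi(\bar Z)\le
  A(\mu_{p(Y)})+4\eta/\kappa$ for every strategy, and $|\Phi(\bar
  Z)-A(\mu_{p(Y)})|\le4\eta/\kappa$ for the truthful one. So
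  Theorem~\ref{thm:auc} also holds with this $\Phi$ in \eqref{eq:score}.

  The evaluator may use the random value $\Phi(\bar Z)$ in place of its mean,
  with the same guarantees. This takes $O(\sqrt n)$ operations per round for
  the Haar transforms, and one convex hull computation at the end.
\end{example}

We can also say exactly which measures have proper versions.

\begin{theorem}
  \label{thm:characterisation}
  A performance measure $T$ is monotone if and only if there are scoring
  functions $s_n$, sequentially proper for $\Ind$, such that
  \begin{equation*}
    \sup_{p\in[0,1]^n}\bigl|\E_p[s_n(Y,p)]-T(\mu_p)\bigr|\to0
    \quad\text{as }n\to\infty.
  \end{equation*}
\end{theorem}
\begin{proof}
  If $T$ is monotone then $\omega_T(3\eta)\to0$, and Theorem~\ref{thm:general}
  applies. For the converse \citep[compare][Theorem 4.1]{lu2025}, let
  $D_\nu\le D_\mu$, and suppose first that both distributions are supported in
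  $(0,1)$. By Lemma~\ref{lem:round}, replacing $\nu$-rounds by $\mu$-rounds one
  at a time cannot decrease the expected score. By the law of large numbers,
  the expected scores with $n$ rounds of one kind tend to $T(\nu)$ and $T(\mu)$
  respectively, so $T(\nu)\le T(\mu)$. The general case follows by continuity,
  on shrinking both distributions linearly towards $1/2$.
\end{proof}

\section{Limits of sequential propriety}
\label{sec:limits}

Both results of this section use the following distributions. For
$0<h<1/2$ and $\lambda\in[0,1]$, let $\nu_\lambda$ put mass $1-\lambda$ at
$1/2$, and mass $\lambda/2$ at each of $1/2\pm h$. If each round $t$ is a
$\nu_{\lambda_t}$-round, then
\begin{equation}
  \label{eq:quadratic}
  \E[\auc(Y,p)]=\frac12+\frac{c_nh}{n(n-1)}
  \sum_{i\ne j}(\lambda_i+\lambda_j-\lambda_i\lambda_j),
  \qquad c_n=1-2^{1-n}\ge\frac12.
\end{equation}
Indeed, the $Y_t$ are independent fair coin tosses, so by symmetry
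$Y_i(1-Y_j)/(n_0n_1)$, read as $0$ when $n_0n_1=0$, has mean
$c_n/\{n(n-1)\}$. Given any $Y$ with $Y_i=1$ and $Y_j=0$, the mean of
$\sgn(p_i-p_j)$ is $\gamma_{ij}=4\E[p_i(1-p_j)\sgn(p_i-p_j)]$. Finally,
\begin{equation*}
  \gamma_{ij}+\gamma_{ji}=4\E|p_i-p_j|
  =4h(\lambda_i+\lambda_j-\lambda_i\lambda_j),
\end{equation*}
and \eqref{eq:quadratic} follows from \eqref{eq:empirical}.

\subsection{A lower bound on the bias}
\label{sec:lower}

For independent outcomes in the batch setting, the AUC is itself proper, so no
error need be incurred. In the sequential setting, an error of order
$n^{-1/2}$ remains even after the sampling noise has been averaged out.

\begin{theorem}
  \label{thm:lower}
  If $s$ is sequentially proper for $\Ind$, then for some
  $p\in[\frac25,\frac35]^n$,
  \begin{equation*}
    \bigl|\E_p[s(Y,p)]-\E_p[\auc(Y,p)]\bigr|\ge\frac1{2560\sqrt n}.
  \end{equation*}
\end{theorem}
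\begin{proof}
  Let $h=1/(8\sqrt n)$, $k=\lfloor n/2\rfloor$ and $r=n-k$. Fix the outcomes
  of the first $k$ rounds, and reports in $(0,1)$ for them. Let $\Delta(y_{\le
  k},x_{\le k})$ be the expected score when the last $r$ rounds are
  $\nu_1$-rounds, minus the expected score when they are $\nu_0$-rounds.
  Changing these rounds one at a time, Lemma~\ref{lem:round} and Jensen's
  inequality give $\Delta\ge0$. Let $K(\lambda)$ be the mean of $\Delta$ when
  the first $k$ rounds are $\nu_\lambda$-rounds. We will show that $K$ is
  nearly log-convex, whereas its counterpart for the AUC is not.

  We first replace the $\nu_\lambda$-rounds by rounds that depend only weakly
  on $\lambda$. Let $F_\lambda$ be the distribution function of $\nu_\lambda$,
  and $F$ that of the uniform distribution on $I=[\frac12-h,\frac12+h]$. In a
  \emph{modified round}, the report $x$ is uniform on $I$, and the outcome
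  equals 1 with probability
  \begin{equation*}
    q_\lambda(x)=x+2h\{F(x)-F_\lambda(x)\}.
  \end{equation*}
  On $I$ we have $|F-F_\lambda|\le1/2$, so $q_\lambda\in[\frac14,\frac34]$.
  Also $q_\lambda$ is affine in $\lambda$, and $|q_1-q_0|\le h$. For any $S$ as
  in Lemma~\ref{lem:round}, the mean of $S$ in a modified round is
  \begin{equation*}
    \int_I\varphi\,dF+\int_I\{F(x)-F_\lambda(x)\}\varphi'(x)\,dx
    =\int\varphi\,d\nu_\lambda,
  \end{equation*}
  by integration by parts. This is also its mean in a $\nu_\lambda$-round.
  Start with $k$ independent modified rounds, and replace them by
  $\nu_\lambda$-rounds in the order $k,k-1,\ldots,1$. The lemma applies at each
  step, so neither of the two expected scores in $\Delta$ changes its mean.
  Hence
  \begin{equation*}
    K(\lambda)=\frac1{(2h)^k}\int_{I^k}\sum_{y\in\{0,1\}^k}\Delta(y,x)
    \prod_{t=1}^kq_\lambda(x_t)^{y_t}\{1-q_\lambda(x_t)\}^{1-y_t}\,dx.
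  \end{equation*}
  If $\alpha,\alpha'\ge1/4$ and $|\alpha-\alpha'|\le h$, then
  \begin{equation*}
    \frac{\alpha+\alpha'}2
    =\sqrt{\alpha\alpha'}\sqrt{1+\frac{(\alpha-\alpha')^2}{4\alpha\alpha'}}
    \le e^{2h^2}\sqrt{\alpha\alpha'}.
  \end{equation*}
  Apply this to each factor of the product at $\lambda=1/2$. Since
  $\Delta\ge0$, the Cauchy--Schwarz inequality gives
  \begin{equation}
    \label{eq:logconvex}
    K(\tfrac12)^2\le e^{4kh^2}K(0)K(1)\le e^{1/32}K(0)K(1).
  \end{equation}

  By \eqref{eq:quadratic}, the counterpart of $K$ for the AUC is
  \begin{equation*}
    K^*(\lambda)=w(a+2-2\lambda),\quad\text{where}\quad
    w=\frac{c_nhkr}{n(n-1)}\ge\frac h8,\quad a=\frac{r-1}k\in[0,1].
  \end{equation*}
  Suppose that the theorem fails. As $I\subset[\frac25,\frac35]$ and
  $1/(2560\sqrt n)=h/320\le w/40$, we then have $|K-K^*|\le w/20$. So
  \eqref{eq:logconvex} implies
  \begin{equation*}
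    (a+0.95)^2\le e^{1/32}(a+2.05)(a+0.05).
  \end{equation*}
  However, $(a+0.95)^2-(a+2.05)(a+0.05)=0.8-0.2a\ge0.6$, while
  $(e^{1/32}-1)(a+2.05)(a+0.05)<0.11$. This is a contradiction.
\end{proof}

\subsection{Dependent outcomes}
\label{sec:dependence}

Finally, we check that the gain in Theorem~\ref{thm:auc}(iii) cannot be made
zero, however weak the dependence. For $\varepsilon>0$, let
$\Family_\varepsilon$ consist of the distributions for which each function
$p_t(\cdot)$ takes values in $(0,1)$ and varies by at most $\varepsilon$.

\begin{proposition}
  \label{prop:dependence}
  If $s$ is sequentially proper for $\Family_\varepsilon$, then for some
  $p\in[\frac14,\frac34]^n$,
  \begin{equation*}
    \bigl|\E_p[s(Y,p)]-\E_p[\auc(Y,p)]\bigr|\ge1/64.
  \end{equation*}
\end{proposition}
\begin{proof}
  Fix $y_{<t}$ and $x_{<t}\in(0,1)^{t-1}$. For $a\in(0,1)$, let $G(a)$ be the
  expected score when round $t$ is truthful with probability $a$, and all
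  later rounds are truthful with probability $1/2$. We claim that $G(a)-G(a')$
  does not depend on $x_{<t}$. It suffices to treat $|a-a'|\le\varepsilon$ and
  a single report $x_i$.

  Let $\tilde P$ be the product distribution with means
  $(x_{<t},a',\frac12,\ldots,\frac12)$. Let $P$ be the same, except that $Y_t$
  has mean $a$ after the history $y_{<t}$. Both belong to
  $\Family_\varepsilon$ for every value of $x_i$. Let $S(y,x)$ and $\tilde
  S(y,x)$ be the expected scores under $P$ and $\tilde P$ given the history
  $y_{<i}$, when round $i$ has outcome $y$ and report $x$, and all other
  reports are truthful. Neither involves $x_i$. As in Lemma~\ref{lem:round},
  they are generated by convex functions $\varphi$ and $\tilde\varphi$ on
  $(0,1)$.

  Suppose that $y_i=1$, the other case being symmetric. Then $S(0,x)=\tilde
  S(0,x)$, and $\beta(x)=S(1,x)-\tilde S(1,x)$ is a positive constant multiple
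  of $G(a)-G(a')$ evaluated at $x_i=x$. The locally Lipschitz function
  $\varphi(x)-\tilde\varphi(x)=x\beta(x)$ has derivative $\beta(x)$ almost
  everywhere. Hence $\beta$ is constant, which proves the claim.

  We may therefore write $G(a)-G(\frac12)=\psi_t(a;y_{<t})$. Telescoping over
  $t$ gives
  \begin{equation*}
    \E_p[s(Y,p)]=\text{constant}+\sum_{t=1}^n\E_p[\psi_t(p_t;Y_{<t})],
    \qquad p\in(0,1)^n.
  \end{equation*}
  Let every round be a $\nu_\lambda$-round, with $h=1/4$. Then $Y_{<t}$ is
  uniformly distributed and independent of $p_t$, so the expected score is
  affine in $\lambda$. By \eqref{eq:quadratic}, the expected AUC is
  $\frac12+\frac14c_n(2\lambda-\lambda^2)$. At $\lambda=1/2$ this exceeds the
  average of its values at $0$ and $1$ by $c_n/16\ge1/32$. The two functions
  must therefore differ by at least $1/64$ at one of these three points, and
  hence for some $p$.
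\end{proof}

\section{Discussion}
\label{sec:discussion}

For independent outcomes and fixed $\kappa\le2/5$, Theorems~\ref{thm:auc}
and~\ref{thm:lower} place the smallest worst-case error of a sequentially
proper version of the AUC between constant multiples of $n^{-1/2}$ and
$n^{-1/2}\log^2n$. We have not determined whether a logarithmic factor is
needed. The constants have also not been optimised: propriety holds for every
$n$, but our bound on the error is informative only for very large $n$.

Our score agrees with the AUC on truthful forecasts, and hence on i.i.d.\
calibrated forecasts, which are truthful once we condition on their values. It
need not agree on miscalibrated forecasts, even if their ranking is correct.
Proposition~\ref{prop:ranks} shows that invariance under increasing
transformations has to be given up, so a classifier that only produces
rankings should be recalibrated before it is scored.

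Lemma~\ref{lem:signal}(i)--(ii) and Theorem~\ref{thm:dominance} use only that
$H$ is invertible and that the score vectors lie in $\mathcal V$. They
therefore apply to any finite collection of bounded proper scoring rules, on
any outcome space. The accuracy depends on finding a basis in which the score
vectors have small $\ell_1$ norm. It would be of interest to find the best
such bases, and the best rates, for multiclass and survival analogues of the
AUC.

\end{document}
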